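# Optimal Convergence Rates in Nonparametric Regression with Imperfectly Recorded Fractional Time Series

Claude

*Autonomous unpublished manuscript*

Consider a trend $g\in\mathcal C^k$ on an equidistant design, disturbed by a linear process with spectral density $f(\lambda)\sim c_f|\lambda|^{-\alpha}$, $\alpha\in(-1,1)$. The filter coefficients are assumed to decay as in a FARIMA model. The innovations have finite variance and a log-density with bounded second derivative. If $\alpha<0$, then $g^{(\nu)}$ can be estimated faster than under iid errors. We determine when this gain survives the recording of the data.

Let consecutive blocks of fixed length be passed independently through a fixed, arbitrary Markov kernel. The gain survives if and only if the record of a block determines the block total. In every other case, including rounding, censoring, random deletion and random outliers, no estimator improves on the iid rate $n^{-(k-\nu)/(2k+1)}$. For a known error law and under a monotonicity condition on the kernel, this rate is attained, and the long-memory rates are unchanged. The same criterion governs dependence: a stationary recorded antipersistent series is absolutely regular if the totals are lost, and is not even strongly mixing otherwise. These results rest on a bound for the Fisher information, which can fail as soon as $\alpha\le-1$.

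**Keywords:** Optimal rate of convergence, antipersistence, rounding, missing data, Fisher information, absolute regularity.

## 1 Introduction

Consider the regression model

$$Y_l=g(l/n)+\xi_l,\qquad l=1,\dots,n,\tag{1.1}$$

where $g$ has $k$ bounded derivatives and $\xi_l$ is a stationary linear process with spectral density

$$f(\lambda)\sim c_f|\lambda|^{-\alpha}\quad(\lambda\to0),\qquad c_f>0,\quad -1<\alpha<1.\tag{1.2}$$

The cases $\alpha>0$, $\alpha=0$ and $\alpha<0$ are those of long memory, short memory and antipersistence. Extending Stone (1980) and Hall and Hart (1990), Feng and Beran (2007) obtained the optimal rate $n^{-r_\nu(\alpha)}$ for estimating $g^{(\nu)}(x_0)$, where

$$r_\nu(\alpha)=\frac{(1-\alpha)(k-\nu)}{2k+1-\alpha}.$$

Under antipersistence this is faster than the iid rate $n^{-r_\nu(0)}$. Finer results for related models include local asymptotic normality (Hallin et al., 1999) and asymptotic equivalence (Schmidt-Hieber, 2014). All of them require the exact values of the $Y_l$.

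The faster rate comes from cancellation between errors, whereas actual series are rounded, censored, incomplete or contaminated. Our purpose is to find out whether any estimator can still exploit the cancellation in such data.

Earlier work on this question concerns second-order properties or particular statistics. Dittmann and Granger (2002) showed that nonlinear transformations of an antipersistent Gaussian series have short memory; see Sang and Sang (2017) for linear processes. Beran (1994) discusses the resulting inefficiency of M-estimators of location. Hassler (2009) studies spectra under aggregation and skip sampling, and La Spada and Lillo (2011) study rounded long-memory series. Results of this kind cannot give a minimax lower bound. For instance, the cubes of an antipersistent Gaussian series have short memory, but they contain all the original information.

We allow an arbitrary, possibly random, recording device that acts separately on blocks of fixed length. Under the conditions of section 2.1 and for $-1<\alpha<0$, the following statements about a fixed device are shown to be equivalent:

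1. The total of a block cannot be recovered from its record.
2. The Fisher information matrix for the mean vector is bounded in operator norm, uniformly in $n$ and over bounded means.
3. The iid rate is a lower bound to the convergence rate.
4. The rate $n^{-r_\nu(\alpha)}$ is not achievable.
5. Under a constant trend, the recorded series is absolutely regular.
6. Under a constant trend, the recorded series is strongly mixing.

Thus no fixed device has a rate strictly between the antipersistent and the iid rate. For rounding, deletion and contamination that vanish as $n\to\infty$, we find the exact order of the transition between the two rates. Statement 5 shows, for example, that the signs of an antipersistent Gaussian FARIMA process are absolutely regular, although the process itself is not strongly mixing.

The likelihood of the recorded data is a high-dimensional integral, and we do not evaluate it. The score of the exact data is a version of the inverse process used by Feng and Beran (2007). It has long memory when $\xi_l$ is antipersistent. From any ambiguity in a block total we construct random variables that are orthogonal to all functions of the record and cancel this long memory.

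Section 2 introduces the error process, the recording device and the estimator. The main results are stated in section 3 and auxiliary results in section 4. All proofs are in the appendix.

## 2 The error process, the recorder and the estimator

### 2.1 The error process

Let $\xi_l=\sum_{j\ge0}a_j\varepsilon_{l-j}$ with $a_0=1$, and define $b_j$ by $\sum b_jz^j=1/\sum a_jz^j$. Put $a_j=b_j=0$ for $j<0$. Except in section 3.5, the following conditions are assumed throughout.

**(A1)** The $\varepsilon_l$ are iid with mean zero, finite variance and a positive density $p$. The function $\log p$ has a bounded continuous second derivative.

**(A2)** Relation (1.2) holds, and

$$a_j=O(j^{\alpha/2-1}),\qquad b_j=O(j^{-\alpha/2-1}),\qquad b_{j+1}-b_j=O(j^{-\alpha/2-2}).$$

If $\alpha=0$, then also $\sum|a_j|<\infty$.

Condition (A1) holds for normal and logistic innovations, and for $t$ innovations with more than two degrees of freedom. Condition (A2) holds for causal invertible FARIMA filters with memory parameter $\alpha/2$.

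### 2.2 The recorder

Fix a block length $L\ge1$ and let $n=LN$. Write $\mathbf Y_i=(Y_{L(i-1)+1},\dots,Y_{Li})'$, and define $\boldsymbol\varepsilon_i$ in the same way. For $y\in\mathbb R^L$ let $\langle y\rangle=y_1+\dots+y_L$.

A *recorder* is a Markov kernel $K$ from $\mathbb R^L$ to some measurable space. We observe $\mathbf W=(W_1,\dots,W_N)$. Given all innovations, the $W_i$ are independent with laws $K(\mathbf Y_i,\cdot)$.

The recorder is *conservative* if there is a measurable function $D$ such that

$$K(y,\{w:D(w)=\langle y\rangle\})=1\quad\text{for Lebesgue almost all }y.$$

Otherwise it is *lossy*. Strictly monotone transformations and temporal aggregation are conservative. Rounding, censoring, taking signs, random deletion and random replacement are lossy. For $L\ge2$, so are skip sampling and taking block maxima.

To measure the loss, let $Z$ be uniform on a compact cube $J\subset\mathbb R^L$ and let $W$ be its record. Put

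$$D_J(w)=E(\langle Z\rangle\mid W=w),\qquad \tau_J^2(K)=E\{\langle Z\rangle-D_J(W)\}^2.\tag{2.1}$$

Every lossy recorder has $\tau_J(K)>0$ for some $J$. Indeed, otherwise $D=\limsup_{r\to\infty}D_{[-r,r]^L}$, taken over integers $r$, would recover the total.

### 2.3 The estimator

Let $k\ge1$, $0\le\nu<k$ and $x_0\in[0,1]$. The class $\mathcal C^k(B)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ exist and are bounded by $B>0$.

Define the $L\times L$ matrices $A_j=(a_{Lj+r-r'})_{r,r'=1}^L$. For $m\in\mathbb R^L$, let $E_m$ denote expectation when the block $\mathbf Y=m+A_0\boldsymbol\varepsilon_1$ is recorded as $W$. For a real function $\phi$ of the record, let $\Phi(\vartheta)$ be the mean of $\phi(W_1)$ under the constant trend $g\equiv\vartheta$.

We call $K$ *responsive* if, for some $\phi$ and $C$,

$$E_m\phi(W)^2\le C(1+|m|)^2\ \text{ for all }m,\qquad \inf_{|\vartheta|\le B}\Phi'(\vartheta)>0.\tag{2.2}$$

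Nonconstant nondecreasing transformations are responsive, as are deletion and replacement with probability less than one. In these cases take $\phi=\arctan$, and $\phi=0$ for a missing value. For skip sampling and block maxima take $\phi(w)=w$.

We say that $K$ has *accuracy* $\kappa$ if, for some $\phi$,

$$E_m\{\phi(W)-\langle\mathbf Y\rangle\}^2\le\kappa^2(1+|m|)^2\quad\text{for all }m.\tag{2.3}$$

Conservative recorders have accuracy $0$. We shall see that (2.3) implies (2.2) if $\kappa$ is small.

Given (2.2), redefine $\Phi$ outside $[-B,B]$ by continuing it with slope one. Let $x_i=Li/n$ and $\mathcal N=\{1\le i\le N:|x_i-x_0|\le h\}$, where $h$ is the bandwidth. Let $\hat P$ minimize the convex criterion

$$\sum_{i\in\mathcal N}\Big\{\int_0^{P(x_i)}\Phi(s)\,ds-\phi(W_i)P(x_i)\Big\}\tag{2.4}$$

over polynomials $P$ of degree less than $k$. The estimator is $\hat P^{(\nu)}(x_0)$. This is a local quasi-likelihood fit in the sense of Fan, Heckman and Wand (1995). For linear $\Phi$ it reduces to local polynomial fitting (Beran and Feng, 2002).

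## 3 Optimal convergence rates

### 3.1 An information inequality

Let $P_\theta$ be the law of $\mathbf W$ when $Y_l=\theta_l+\xi_l$ with $\theta\in\mathbb R^n$. Let $\mathcal I_n(\theta)$ be its Fisher information matrix. By the *truncated model* we mean the same model with $\varepsilon_l=0$ for $l\le0$.

**Theorem 1** *Assume (A1) and (A2) with $-1<\alpha\le0$, and fix $L$, $B$ and $J$. There is a constant $C$ with the following property. For every recorder with $\tau=\tau_J(K)>0$, every $n=LN$, all $\theta,\tilde\theta\in[-B,B]^n$ and all $v\in\mathbb R^n$,*

$$v'\mathcal I_n(\theta)v\le C\tau^{-2}|v|^2,\qquad \|P_\theta-P_{\tilde\theta}\|_{\rm TV}\le C\tau^{-1}|\theta-\tilde\theta|.\tag{3.1}$$

*The same holds in the truncated model.*

Up to a constant, these are the bounds for iid normal errors with variance $\tau^2$. With exact data, by contrast, the information on a constant mean is of order $n^{1-\alpha}$.

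**Remark 1.** If the recorder adds independent noise with finite Fisher information, then $\mathcal I_n$ is easily bounded by conditioning on the errors. That argument gives nothing for rounding, censoring, deletion or replacement, where the conditional models are singular. Theorem 1 requires no regularity of $K$.

### 3.2 Lower bounds to convergence rates

Define the minimax risk

$$\mathcal R_n(K)=\inf_{\tilde g}\sup_{g\in\mathcal C^k(B)}\big[E\{\tilde g(\mathbf W)-g^{(\nu)}(x_0)\}^2\big]^{1/2}.$$

The estimators may depend on $K$ and on the law of the errors.

**Theorem 2** *Assume (A1) and (A2), and fix $L$ and $J$. There are $c>0$ and $n_0$, independent of $K$, such that $\mathcal R_n(K)\ge cn^{-r_\nu(\alpha)}$ for $n\ge n_0$. If $\alpha\le0$, then moreover*

$$\mathcal R_n(K)\ge c\Big\{n^{-r_\nu(\alpha)}+\big(\tau_J^2(K)/n\big)^{r_\nu(0)}\Big\}.\tag{3.2}$$

*These bounds also hold in probability: for some $g$, any given estimator has an error of at least this size with probability at least $1/4$.*

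The first bound is that of Feng and Beran (2007). The new part is the second term in (3.2).

### 3.3 Achievability

**Theorem 3** *Assume (A1) and (A2), and fix $L$.*

*(i) If $K$ is conservative, then $\mathcal R_n(K)\asymp n^{-r_\nu(\alpha)}$.*

*(ii) If $K$ is fixed, lossy and responsive, then $\mathcal R_n(K)\asymp n^{-r_\nu(\max(\alpha,0))}$.*

*(iii) If $\alpha\le0$, there are $\kappa_0>0$, $C$ and $n_0$ such that every recorder with accuracy $\kappa\le\kappa_0$ satisfies*

$$\mathcal R_n(K)\le C\big\{n^{-r_\nu(\alpha)}+(\kappa^2/n)^{r_\nu(0)}\big\},\qquad n\ge n_0.$$

*All upper bounds are attained by (2.4) with a suitable bandwidth.*

Since (3.2) and (iii) are uniform in $K$, the recorder may depend on $n$.

**Corollary 1** *Assume (A1) and (A2) with $\alpha<0$, and let $0<\delta_n\to0$. Suppose that $K_n$ does one of the following to each observation:*

- *it rounds it to a grid of mesh $\delta_n^{1/2}$;*
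- *it deletes it with probability $\delta_n$;*
- *it replaces it, with probability $\delta_n$, by an independent draw from a fixed law with finite variance.*

*Then*

$$\mathcal R_n(K_n)\asymp n^{-r_\nu(\alpha)}+(\delta_n/n)^{(k-\nu)/(2k+1)}.$$

*The antipersistent rate is retained if and only if $\delta_n=O(n^{-2k|\alpha|/(2k+1+|\alpha|)})$.*

For example, let $k=2$, $\nu=0$ and $\alpha=-1/2$. The rate $n^{-6/11}$ tolerates a fraction $O(n^{-4/11})$ of missing values. Any fixed fraction in $(0,1)$ reduces it to $n^{-2/5}$.

**Remark 2.** Some condition like (2.2) is needed in (ii), since a lossy recorder may discard everything. The estimator uses $\Phi$ and a bandwidth of the correct order. Adaptation to an unknown error law is not considered here.

**Remark 3.** The order of operations matters. Suppose that the cumulated series $\sum_{j\le l}Y_j$ is rounded to a fixed grid and then differenced, as happens with returns computed from rounded levels. This is not a recorder in our sense. By summation by parts, it changes a local average of $nh$ terms by only $O((nh)^{-1})$, so the antipersistent rate is retained. Rounding after differencing destroys that rate.

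### 3.4 Mixing properties of the record

Under a constant trend, $(W_i)_{i\in\mathbb Z}$ is stationary. Let $\beta(j)$ be the total variation distance between the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge j}$ and the product of their laws. The series is absolutely regular if $\beta(j)\to0$. This implies strong mixing.

**Theorem 4** *Assume (A1) and (A2) with $-1<\alpha<0$, and let the trend be constant. If $K$ is lossy, then $\beta(j)=O(j^{\alpha/2})$. If $K$ is conservative, then $(W_i)$ is not strongly mixing.*

The negative half is classical in substance; see Helson and Sarason (1967) for the Gaussian case. The positive half, like the lower bound, extends to digital records with overlapping windows, such as ordinal patterns and level crossings.

**Corollary 2** *Assume (A1) and (A2) with $-1<\alpha<0$. Let $V_l=T(Y_{l-r},\dots,Y_l)$, where $r$ is fixed and $T$ is a fixed measurable function with countably many values. Then $n^{-r_\nu(0)}$ is a lower bound to the convergence rate of estimators based on $V_{r+1},\dots,V_n$. Under a constant trend, $(V_l)$ is absolutely regular with coefficients $O(j^{\alpha/2})$.*

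### 3.5 Over-differenced errors

The restriction $\alpha>-1$ in Theorem 1 cannot be removed. For quantized Gaussian data, however, the lower bound holds at every order of over-differencing.

**Theorem 5** *Let $\xi_l$ be a centred stationary Gaussian process with $f(\lambda)\asymp|\lambda|^{-\alpha}$ on $[-\pi,\pi]$, where $\alpha\le-1$. Let $L=1$.*

*(i) For all sufficiently large $\Delta$, the lossy record $W_l=Y_l\bmod\Delta$ satisfies $n^{-1}\mathbf 1'\mathcal I_n(0)\mathbf 1\to\infty$.*

*(ii) Partition $\mathbb R$ into at least two intervals with lengths bounded away from zero, and let $W_l$ indicate the interval containing $Y_l$. Then $v'\mathcal I_n(\theta)v\le C|v|^2$ for all $n$, $\theta$ and $v$, and $\mathcal R_n(K)\ge cn^{-r_\nu(0)}$ for large $n$.*

## 4 Auxiliary results

### 4.1 Notations

We write $\|\cdot\|$ for the $L^2$-norm and $|\cdot|$ for Euclidean and operator norms. Constants $c,C$ may depend on $p$, the filter, $L$, $B$, $J$ and $k$. In this section and in the proof of Theorem 1 they do not depend on $K$, $n$ or $\theta\in[-B,B]^n$. Note that $\tau=\tau_J(K)\le C$.

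Let $\mathcal F_i$ be generated by the $\varepsilon_l$ with $l\le Li$ and the $W_j$ with $1\le j\le i$. Later innovations are independent of $\mathcal F_i$. With $\boldsymbol\theta_i$ denoting the $i$-th block of $\theta$,

$$\mathbf Y_i=M_i+A_0\boldsymbol\varepsilon_i,\qquad M_i=\boldsymbol\theta_i+\sum_{j\ge1}A_j\boldsymbol\varepsilon_{i-j},\qquad E|M_i|^2\le C.$$

The vector $A_0\boldsymbol\varepsilon_i$ has a positive continuous density $p_L$. Given $\mathcal F_{i-1}$, the pair $(\mathbf Y_i,W_i)$ has law $p_L(y-M_i)\,dy\,K(y,dw)$.

We use a standard projection bound (see e.g. Wu, 2005). Suppose that the $Q_r$ are mutually orthogonal projections, $X_l=\sum_rQ_rX_l$ and $\|Q_rX_l\|\le\delta_{r-l}$. Orthogonality and Young's inequality give

$$\Big\|\sum_lv_lX_l\Big\|^2\le\sum_r\Big(\sum_l|v_l|\delta_{r-l}\Big)^2\le\Big(\sum_j\delta_j\Big)^2|v|^2.\tag{4.1}$$

### 4.2 The likelihood and the inverse process

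Put $\zeta_l=\sum_{j\ge l}a_j\varepsilon_{l-j}$. Given $(\varepsilon_l)_{l\le0}$, the density of $(Y_1,\dots,Y_n)$ is

$$\prod_{l=1}^np(\varepsilon_l),\qquad\text{where }\ \varepsilon_l=\sum_{j=1}^lb_{l-j}(y_j-\theta_j-\zeta_j).\tag{4.2}$$

Let $\psi=-p'/p$ and $R(e,s)=p(e-s)/p(e)$. By (A1), $|\log R(e,s)-s\psi(e)|\le Cs^2$. Since $ER(\varepsilon_1,s)=1$, this gives $Ee^{s\psi(\varepsilon_1)}\le e^{Cs^2}$ for all $s$. Using $|e^x-1-x|\le x^2e^{|x|}$, we obtain $E\psi(\varepsilon_1)=0$ and, for $s$ in a bounded set,

$$\|R(\varepsilon_1,s)-1-s\psi(\varepsilon_1)\|\le Cs^2.\tag{4.3}$$

Likelihood ratios are therefore differentiable in $L^2$, and the score for $\theta_l$ is

$$S_l=\sum_{j=0}^{n-l}b_j\psi(\varepsilon_{l+j}).$$

The score of the record is $E(S\mid\mathbf W)$. Hence, for every event $A$,

$$v'\mathcal I_n(\theta)v=\|E(v'S\mid\mathbf W)\|^2,\qquad \Big|\frac{d}{ds}P_{\theta+sv}(A)\Big|_{s=0}^2\le v'\mathcal I_n(\theta)v.\tag{4.4}$$

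In the rest of section 4.2 and in section 4.3, let $\alpha\le0$ and put $\gamma=1+\alpha/2\in(1/2,1]$. Note that $\sum|A_j|<\infty$ in this case.

Adding $t\in\mathbb R^L$ to $\mathbf Y_i$, with all other observations fixed, adds

$$s_j(t)=\sum_{r=1}^Lt_rb_{j+L-r}$$

to $\varepsilon_{Li+j}$ for $j\ge1$. Define

$$\Lambda_{i,j}(t)=\prod_{j<r\le n-Li}R(\varepsilon_{Li+r},s_r(t)),\qquad \Pi_{i,j}(t)=\prod_{j<r\le n-Li}\{1+\langle t\rangle b_r\psi(\varepsilon_{Li+r})\},$$

and put $\Lambda_i=\Lambda_{i,0}$.

**Lemma 1** *Uniformly for $t$ in a bounded set and $j\ge1$,*

$$R(\varepsilon_1,s_j(t))=1+\langle t\rangle b_j\psi(\varepsilon_1)+\rho_j(\varepsilon_1,t),\qquad E\rho_j=0,\quad\|\rho_j\|\le Cj^{-2\gamma},$$

*and $\|\Lambda_{i,j}(t)-\Pi_{i,j}(t)\|\le Cj^{1/2-2\gamma}$. Moreover, $\|\Lambda_{i,j}(t)\|\le C$ for all $j\ge0$.*

### 4.3 Variables orthogonal to the record

Let $\tau>0$, and choose a version of $D_J$ with values in $\{\langle y\rangle:y\in J\}$. Put

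$$u(y,w)=\frac{1_J(y)\{\langle y\rangle-D_J(w)\}}{\operatorname{vol}(J)\,\tau^2},\qquad \bar u(y)=\int u(y,w)K(y,dw).$$

By (2.1), for all bounded $\phi$,

$$\iint u(y,w)\phi(w)K(y,dw)\,dy=0,\qquad \iint u^2K(y,dw)\,dy\le\frac C{\tau^2},\qquad\int|\bar u|\le\frac1\tau.\tag{4.5}$$

Fix an integer $q$ with $q(\gamma-1/2)\ge1$.

**Lemma 2** *There is a signed measure $\chi$ on $\{(r,0,\dots,0):r=0,\dots,q-1\}$, with total variation at most $C$, such that the signed measure*

$$\mu(G)=\iint G(y-z)\bar u(y)\,dy\,\chi(dz)$$

*satisfies*

$$\int\langle t\rangle^d\mu(dt)=1_{\{d=1\}},\qquad d=0,\dots,q.\tag{4.6}$$

*The total variation of $\mu$ is at most $C/\tau$, and its support lies in a fixed bounded set.*

Thus $\mu$ acts as differentiation at zero on polynomials in $\langle t\rangle$ of degree at most $q$. It reproduces the linear term of $\Lambda_i$ and removes the next terms. That terms of sufficiently high order have short memory is a familiar principle (Breuer and Major, 1983; Ho and Hsing, 1997).

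Choose a compactly supported Lipschitz function $\omega:\mathbb R^L\to[0,1]$ with $E\omega(M_i)\ge1/2$ for all $i$ and $\theta\in[-B,B]^n$. This is possible by Chebyshev's inequality. Put $\omega_i=\omega(M_i)/E\omega(M_i)$ and

$$U_i=\omega_i\,\frac{u(\mathbf Y_i,W_i)}{p_L(\mathbf Y_i-M_i)}\int\Lambda_i(\mathbf Y_i-z)\,\chi(dz).\tag{4.7}$$

The denominator is at least $c$ wherever $\omega_iu\ne0$. Since $\Lambda_i$ is independent of $\mathcal F_i$, (4.5) and Lemma 1 give $\|U_i\|\le C/\tau$.

**Lemma 3** *$E(U_i\mid\mathbf W)=0$.*

### 4.4 Variance bounds

The last lemma holds for all $\alpha\in(-1,1)$. Write $\hat w(\lambda)=\sum_lw_le^{\mathrm il\lambda}$.

**Lemma 4** *Let the sequence $w$ vanish outside $H\ge1$ consecutive integers, and let $\sum_{l\in\mathbb Z}|w_{l+1}-w_l|\le1$.*

*(a) We have $\int_{-\pi}^\pi|\hat w|^2f\le CH^{1+\alpha}$ and $\int_{-\pi}^\pi|\hat w|^2/f\le CH^{1-\alpha}$.*

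*(b) Suppose that $E_mG(\mathbf Y,W)^2\le\kappa^2(1+|m|)^2$ for all $m$. Then $F(m)=E_mG(\mathbf Y,W)$ is differentiable, and*

$$|F(m+x)-F(m)|\le C\kappa(1+|m|)|x|,\tag{4.8}$$

$$\operatorname{var}\Big(\sum_{i=1}^Nw_iG(\mathbf Y_i,W_i)\Big)\le C\kappa^2H^{1+\max(\alpha,0)}.\tag{4.9}$$

## Appendix: Proofs

**Proof of Lemma 1.** By (A2), $s_j(t)=O(j^{-\gamma})$ and $s_j(t)-\langle t\rangle b_j=O(j^{-\gamma-1})=O(j^{-2\gamma})$. The expansion now follows from (4.3).

In either product, the factors are independent with mean one, and the $r$-th has second moment at most $1+Cr^{-2\gamma}$. So all partial products have bounded norm.

Let $P_r$ and $\tilde P_r$ be the partial products of $\Lambda_{i,j}$ and $\Pi_{i,j}$ up to index $r$. Let $R_r$ be the $r$-th factor of $\Lambda_{i,j}$. Then

$$P_r-\tilde P_r=(P_{r-1}-\tilde P_{r-1})+(P_{r-1}-\tilde P_{r-1})(R_r-1)+\tilde P_{r-1}\rho_r.$$

The last two terms are orthogonal to the first. Therefore

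$$\|P_r-\tilde P_r\|^2\le(1+Cr^{-2\gamma})\|P_{r-1}-\tilde P_{r-1}\|^2+Cr^{-4\gamma}.$$

Iterating from $P_j=\tilde P_j=1$ gives the bound $C\sum_{r>j}r^{-4\gamma}\le Cj^{1-4\gamma}$. $\diamond$

**Proof of Lemma 2.** Put $u_d=\int\langle y\rangle^d\bar u(y)\,dy$. By the definition of $D_J$,

$$u_d=\tau^{-2}E\big[\{\langle Z\rangle^d-D_J(W)^d\}\{\langle Z\rangle-D_J(W)\}\big].$$

Hence $u_0=0$, $u_1=1$ and $|u_d|\le C$ for $d\le q$. Condition (4.6) holds automatically for $d=0$. With $\chi_r=\int\langle z\rangle^r\chi(dz)$, the other conditions read

$$\sum_{r=0}^{d-1}\binom dr(-1)^ru_{d-r}\chi_r=1_{\{d=1\}},\qquad d=1,\dots,q.$$

This triangular system has bounded coefficients and diagonal entries $\pm d$, so its solution is bounded. Inverting a fixed Vandermonde matrix gives bounded masses for $\chi$. The statements on $\mu$ follow from (4.5). $\diamond$

**Proof of Lemma 3.** Condition on $(\varepsilon_l)_{l\le0}$ and multiply $U_i$ by the density (4.2). The factors of the density fall into three groups.

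- The factors with $l\le L(i-1)$ do not involve $\mathbf y_i$, and neither does $\omega_i$.
- The factors from block $i$ multiply to $p_L(\mathbf y_i-M_i)$, which cancels the denominator in (4.7).
- Multiplying the factors with $l>Li$ by $\Lambda_i(\mathbf y_i-z)$ gives $\prod_{j\ge1}p(\varepsilon_{Li+j}-s_j(\mathbf y_i-z))$. This is their product with $\mathbf y_i$ replaced by $z$.

So the result depends on $(\mathbf y_i,w_i)$ only through the factor $u(\mathbf y_i,w_i)$. Multiply it by a bounded function of $(w_1,\dots,w_N)$ and integrate first with respect to $K(\mathbf y_i,dw_i)\,d\mathbf y_i$. By (4.5) the integral is zero. Fubini's theorem applies because $U_i$ is integrable. $\diamond$

**Proof of Theorem 1.** The argument is the same in the stationary and in the truncated model. Let $\bar v_i$ be the total of $v$ over block $i$, so that $\sum\bar v_i^2\le L|v|^2$. By (4.4) and Lemma 3, the first inequality in (3.1) follows from

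$$\Big\|v'S-\sum_i\bar v_iU_i\Big\|\le C\tau^{-1}|v|.\tag{A.1}$$

The second then follows from (4.4) along the segment from $\theta$ to $\tilde\theta$.

Put $X_i=\omega_i\mu(\Lambda_i)-S_{Li}$ and $\tilde U_i=U_i-\omega_i\mu(\Lambda_i)$. The variable in (A.1) equals

$$\sum_lv_l(S_l-S_{L\lceil l/L\rceil})-\sum_i\bar v_iX_i-\sum_i\bar v_i\tilde U_i.$$

We bound the three sums in turn. Let $\mathcal G_l=\sigma(\varepsilon_l,\dots,\varepsilon_n)$, with $\mathcal G_{n+1}$ trivial, and let $Q_l=E(\cdot\mid\mathcal G_l)-E(\cdot\mid\mathcal G_{l+1})$ for $l\le n$.

*Step 1.* For $0\le r<L$, the coefficient of $\psi(\varepsilon_{Li+j})$ in $S_{Li-r}-S_{Li}$ is $b_{j+r}-b_j$. These coefficients are absolutely summable. By (4.1), the first sum has norm at most $C|v|\le C\tau^{-1}|v|$.

*Step 2.* The variables $\omega_i$ and $\mu(\Lambda_i)$ are independent. Also $E\omega_i=1$, $E\mu(\Lambda_i)=\mu(1)=0$ and $\|\mu(\Lambda_i)\|\le C/\tau$. In particular $EX_i=0$.

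For $l\le L(i-1)$ we have $Q_lX_i=\mu(\Lambda_i)Q_l\omega_i$. Since $\omega$ is Lipschitz,

$$\|Q_lX_i\|\le C\tau^{-1}\sum_{r=0}^{L-1}|a_{Li-r-l}|.$$

For $L(i-1)<l<Li$ we have $Q_lX_i=0$, and $Q_{Li}X_i=-\psi(\varepsilon_{Li})$.

Now let $l=Li+j$ with $j\ge1$. Then

$$E(X_i\mid\mathcal G_l)=\mu(\Lambda_{i,j-1})-\sum_{j\le r\le n-Li}b_r\psi(\varepsilon_{Li+r}),$$

and Lemma 1 gives

$$Q_lX_i=b_j\psi(\varepsilon_l)\Big\{\int\langle t\rangle\Lambda_{i,j}(t)\mu(dt)-1\Big\}+\int\rho_j(\varepsilon_l,t)\Lambda_{i,j}(t)\mu(dt).$$

Here $\varepsilon_l$ is independent of $\Lambda_{i,j}$. The last integral has norm at most $C\tau^{-1}j^{-2\gamma}$. Replacing $\Lambda_{i,j}$ by $\Pi_{i,j}$ changes the expression in braces by at most $C\tau^{-1}j^{1/2-2\gamma}$ in norm.

Write $\Pi_{i,j}(t)=\sum_{d\ge0}\langle t\rangle^de_d$, where $e_d$ is the $d$-th elementary symmetric polynomial in the variables $b_r\psi(\varepsilon_{Li+r})$, $j<r\le n-Li$. These variables are independent and centred, so $\|e_d\|^2\le(Cj^{1-2\gamma})^d/d!$. By (4.6),

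$$\Big\|\int\langle t\rangle\Pi_{i,j}(t)\mu(dt)-1\Big\|=\Big\|\sum_{d\ge q}e_d\int\langle t\rangle^{d+1}\mu(dt)\Big\|\le C\tau^{-1}j^{-q(\gamma-1/2)}\le C\tau^{-1}j^{-1}.$$

Altogether,

$$\|Q_{Li+j}X_i\|\le C\tau^{-1}\big(j^{-\gamma-1}+j^{1/2-3\gamma}+j^{-2\gamma}\big).$$

This is summable in $j$ because $\gamma>1/2$. By (4.1), with $X_i$ placed at index $Li$, the second sum has norm at most $C\tau^{-1}|v|$.

*Step 3.* Define an $\mathcal F_i$-measurable random signed measure $\eta_i$ by

$$\eta_i(G)=\omega_i\Big\{\frac{u(\mathbf Y_i,W_i)}{p_L(\mathbf Y_i-M_i)}\int G(\mathbf Y_i-z)\chi(dz)-\mu(G)\Big\}.$$

Then $\tilde U_i=\eta_i(\Lambda_i)$. The support of $\eta_i$ lies in a fixed bounded set. By (4.5), its total variation $\eta_i^*$ satisfies $\|\eta_i^*\|\le C/\tau$. The conditional law of $(\mathbf Y_i,W_i)$ shows that

$$E\{\eta_i(G)\mid\mathcal F_{i-1}\}=0\tag{A.2}$$

for every bounded $\mathcal F_{i-1}$-measurable random function $G$.

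Minkowski's inequality, conditionally on $\mathcal F_i$, gives $\|\tilde U_i\|\le C/\tau$. The same bound holds for $\int\Lambda_i\,d|\eta_i|$, which justifies the changes in the order of integration below.

Let $i<j$ be two block indices. Factorize

$$\Lambda_i(t)=\Lambda^-(t)\,\Lambda^0(\mathbf Y_j-M_j,t)\,\Lambda^+(t)$$

according to whether the innovations lie before, in or after block $j$. Each factor is positive with mean one. The function $\Lambda^0(e,t)$ is a product of $L$ terms $R((A_0^{-1}e)_r,s)$ with bounded shifts $s$. It is therefore bounded and Lipschitz in $e$ on compact sets, uniformly in $i$, $j$ and $t$.

Put $\Gamma(t,t')=E\{\Lambda^+(t)\Lambda_j(t')\}$. By Lemma 1, $|\Gamma|\le C$. Integrating first over the innovations after block $j$, and then over $(\mathbf Y_j,W_j)$, we find

$$E\{\Lambda_i(t)\tilde U_j\mid\mathcal F_{j-1}\}=\Lambda^-(t)\,\Xi(t,M_j),$$

where

$$\Xi(t,m)=\frac{\omega(m)}{E\omega(M_j)}\iint\{\Lambda^0(y-m,t)-1\}\,\Gamma(t,y-z)\,\bar u(y)\,dy\,\chi(dz).$$

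Since $\omega$ and $\bar u$ have compact support, $\Xi$ is bounded, and it is Lipschitz in $m$ with constant $C/\tau$. As $\Lambda^-(t)$ is positive with mean one, the same is true of

$$\tilde\Xi(t,m)=E\Big\{\Lambda^-(t)\,\Xi\Big(t,m+\sum_{i<r<j}A_{j-r}\boldsymbol\varepsilon_r\Big)\Big\}.$$

With $M=E(M_j\mid\mathcal F_{i-1})$ we have

$$E\{\Lambda_i(t)\tilde U_j\mid\mathcal F_i\}=\tilde\Xi(t,M+A_{j-i}\boldsymbol\varepsilon_i).$$

By (A.2), $E\eta_i(\tilde\Xi(\cdot,M))=0$. Hence

$$|E\tilde U_i\tilde U_j|=\big|E\eta_i\big(\tilde\Xi(\cdot,M+A_{j-i}\boldsymbol\varepsilon_i)-\tilde\Xi(\cdot,M)\big)\big|\le C\tau^{-1}|A_{j-i}|\,E(\eta_i^*|\boldsymbol\varepsilon_i|)\le C\tau^{-2}|A_{j-i}|.$$

Since $\sum|A_j|<\infty$, the third sum also has norm at most $C\tau^{-1}|v|$. This proves (A.1). $\diamond$

**Proof of Lemma 4.** (a) We have $|w_l|\le1$, and summation by parts gives $|\hat w(\lambda)|\le C\min(H,|\lambda|^{-1})$. The sequences $a$ and $b$ are square summable and $\hat a\hat b=1$ almost everywhere. So $f$ and $1/f$ are integrable, being constant multiples of $|\hat a|^2$ and $|\hat b|^2$. Frequencies outside a neighbourhood of zero therefore contribute $O(1)$. By (1.2), the others contribute at most

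$$C\int_0^\pi\min(H^2,\lambda^{-2})\lambda^{\mp\alpha}d\lambda\le CH^{1\pm\alpha}.$$

(b) We have

$$F(m+x)=E_m\Big\{G(\mathbf Y,W)\prod_{r=1}^LR(\varepsilon_r,(A_0^{-1}x)_r)\Big\}.$$

By (4.3) and the Cauchy–Schwarz inequality, $F$ is differentiable and (4.8) holds for $|x|\le1$. For $|x|>1$, (4.8) follows from $|F(m)|\le\kappa(1+|m|)$.

Let $Q^*_r=E(\cdot\mid\mathcal F_r)-E(\cdot\mid\mathcal F_{r-1})$ and $G_i=G(\mathbf Y_i,W_i)$. Then $\|Q^*_iG_i\|\le C\kappa$. For $j\ge1$,

$$Q^*_{i-j}G_i=Q^*_{i-j}\{F(M_i)-F(M_i-A_j\boldsymbol\varepsilon_{i-j})\}.$$

The vectors $M_i-A_j\boldsymbol\varepsilon_{i-j}$ and $\boldsymbol\varepsilon_{i-j}$ are independent, so (4.8) gives $\|Q^*_{i-j}G_i\|\le C\kappa|A_j|$.

For $\alpha\le0$, (4.9) now follows from (4.1). For $\alpha>0$, use the first inequality in (4.1) together with $\sum_r|A_r||A_{r+j}|\le C(1+j)^{\alpha-1}$. $\diamond$

**Proof of Theorem 2.** We use the two-point construction of Stone (1980) and Hall and Hart (1990). Let $\Psi$ be smooth and supported in $[-1,1]$, with $\Psi^{(\nu)}(0)\ne0$. For $1/n\le h\le1$ and small $c_0>0$, the functions

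$$g_0=0,\qquad g_1(x)=c_0h^k\Psi((x-x_0)/h)$$

belong to $\mathcal C^k(B)$. Put $v_l=g_1(l/n)$ for $1\le l\le n$, and $v_l=0$ otherwise.

By Parseval's identity and Lemma 4(a),

$$\|v'S\|^2\le C\int|\hat v|^2/f\le Cc_0^2h^{2k}(nh)^{1-\alpha}.$$

Hence (4.4) gives, for every recorder,

$$\|P_0-P_v\|_{\rm TV}\le Cc_0h^k(nh)^{(1-\alpha)/2}.\tag{A.3}$$

If $\alpha\le0$ and $\tau>0$, Theorem 1 also gives

$$\|P_0-P_v\|_{\rm TV}\le Cc_0h^k\tau^{-1}(nh)^{1/2}.\tag{A.4}$$

The right side of (A.3) equals $Cc_0$ at $h_1=n^{-(1-\alpha)/(2k+1-\alpha)}$. That of (A.4) equals $Cc_0$ at $h_2=(\tau^2/n)^{1/(2k+1)}$. Take $h=h_1$ if $\alpha>0$, and $h=\max(h_1,h_2)$ otherwise.

For small $c_0$ the total variation distance is at most $1/2$. Under one of the two hypotheses, any estimator then has error at least $|g_1^{(\nu)}(x_0)|/2=ch^{k-\nu}$ with probability at least $1/4$. $\diamond$

**Proof of Theorem 3.** The lower bounds follow from Theorem 2.

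If (2.3) holds, apply (4.8) to $G(y,w)=\phi(w)-\langle y\rangle$. This gives $|\Phi'-L|\le C\kappa$ on $[-B,B]$. Thus (2.2) holds with uniform constants when $\kappa\le\kappa_0$.

In all three cases, (2.2) and (4.8) show that the difference quotients of the extended $\Phi$ lie between two positive constants. Since $g$ varies by $O(1/n)$ within a block, (4.8) also gives $E\phi(W_i)=\Phi(g(x_i))+O(1/n)$.

Let $h\le1/2$, let $nh$ be large, and put $H=\#\mathcal N\asymp nh$. Let $P^*$ be the Taylor polynomial of $g$ at $x_0$ of degree $k-1$. Write

$$Q(x)=\hat P(x)-P^*(x)=\sum_{d<k}z_d\Big(\frac{x-x_0}h\Big)^d.$$

The window contains $[x_0-h,x_0]$ or $[x_0,x_0+h]$ within $[0,1]$. Comparison with an integral therefore gives $H^{-1}\sum_{\mathcal N}Q(x_i)^2\ge c|z|^2$. By monotonicity of $\Phi$ and the normal equations of (2.4),

$$c|z|^2\le\frac1H\sum_{\mathcal N}Q(x_i)\{\Phi(\hat P(x_i))-\Phi(P^*(x_i))\}=\frac1H\sum_{\mathcal N}Q(x_i)\{\phi(W_i)-\Phi(P^*(x_i))\}.$$

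Consequently

$$|\hat P^{(\nu)}(x_0)-g^{(\nu)}(x_0)|\le Ch^{-\nu}\Big(h^k+n^{-1}+\sum_{d<k}|T_d|\Big),$$

where

$$T_d=\frac1H\sum_{\mathcal N}\Big(\frac{x_i-x_0}h\Big)^d\{\phi(W_i)-E\phi(W_i)\}.$$

The term $n^{-1}$ is at most $H^{(\alpha-1)/2}$ and is absorbed in the bounds that follow.

In case (ii), (4.9) gives $\|T_d\|^2\le CH^{\alpha_+-1}$ with $\alpha_+=\max(\alpha,0)$. Take $h=n^{-(1-\alpha_+)/(2k+1-\alpha_+)}$.

In cases (i) and (iii), write $\phi(W_i)=\langle\mathbf Y_i\rangle+G(\mathbf Y_i,W_i)$, with $\kappa=0$ in case (i). Apply Lemma 4(a) to the first term and Lemma 4(b) to the second. This gives $\|T_d\|^2\le C(H^{\alpha-1}+\kappa^2/H)$. Take $h=\max\{h_1,(\kappa^2/n)^{1/(2k+1)}\}$. $\diamond$

**Proof of Corollary 1.** Take $L=1$ and $J=[0,1]$. For rounding, $\tau_J^2\sim\delta_n/12$. For deletion, $\tau_J^2=\delta_n/12$. For replacement, $\tau_J^2\ge\delta_n/12$, since revealing whether a replacement occurred can only reduce the prediction error.

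In each case (2.3) holds with $\kappa^2=C\delta_n$, for $\phi(w)=w$ and $\phi=0$ at a missing value. Now apply Theorems 2 and 3(iii) and compare the two terms. $\diamond$

**Proof of Theorem 4.** Let the trend be $\vartheta$. Suppose that $K$ is lossy, and fix $J$ with $\tau_J(K)>0$.

Condition on all innovations and records up to time $0$. Then $(W_j,\dots,W_N)$ has the same law as in the truncated model with $\theta_l=\vartheta+\zeta_l$. This law does not involve $\theta_l$ for $l\le L(j-1)$, so those coordinates may be set to $\vartheta$. Put $Z_j^2=\sum_{l>L(j-1)}\zeta_l^2$. By (A2) and $\alpha<0$,

$$EZ_j^2\le C\sum_{l>L(j-1)}l^{\alpha-1}\le Cj^\alpha.$$

Let $P^\circ$ be the law of $(W_j,\dots,W_N)$ in the truncated model with constant mean $\vartheta$. If $Z_j\le1$, Theorem 1 with $B=|\vartheta|+1$ shows that the conditional law is within $CZ_j$ of $P^\circ$ in total variation. For $Z_j>1$ this is trivial. By averaging, the unconditional law is within $CEZ_j$ of $P^\circ$.

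The expected distance between the conditional and the unconditional law is thus at most $2CEZ_j=O(j^{\alpha/2})$, uniformly in $N$. Letting $N\to\infty$ proves the first statement.

Now let $K$ be conservative. For multiples $m$ of $L$, the sums $\sum_{l=1}^m\xi_l$ and $\sum_{l=2m+1}^{3m}\xi_l$ are almost surely functions of two groups of records separated by $m/L$ blocks. By (1.2), their common variance is asymptotic to $cm^{1+\alpha}$. Their correlation therefore tends to

$$\tfrac12\big(3^{1+\alpha}-2\cdot2^{1+\alpha}+1\big)<0.$$

Both sums are linear in the innovations, with coefficients bounded by $\sum|a_j|$. By Lindeberg's theorem, they are jointly asymptotically normal after standardization. Strong mixing would make the two limits independent, a contradiction. $\diamond$

**Proof of Corollary 2.** Take $L=2r+1$. Record all coordinates of a block except the middle one, together with the values of $T$ on the $r+1$ windows contained in the block.

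When the other coordinates are fixed, the record takes only countably many values as the middle coordinate varies. By Fubini's theorem the recorder is lossy. A window that meets two blocks contains no middle coordinate. Hence each $V_l$ is a function of at most two consecutive records.

Now apply Theorem 4 and the two-point argument based on (A.4). If $L$ does not divide $n$, complete the last block by observations with mean zero. $\diamond$

**Proof of Theorem 5.** Relation (4.4) holds here with the Gaussian score $S=\Sigma^{-1}(Y-\theta)$, where $\Sigma$ is the covariance matrix of $Y=(Y_1,\dots,Y_n)'$.

(i) Put $t=2\pi/\Delta$ and $\sigma_n^2=\operatorname{var}(\sum_{l=1}^n\xi_l)$. Since $f(\lambda)\le C|\lambda|$, we have $\sigma_n^2\le C\log n$ for $n\ge2$. Under the constant trend $\vartheta$, the statistic $\sin(t\sum W_l)=\sin(t\sum Y_l)$ has mean $\sin(tn\vartheta)e^{-t^2\sigma_n^2/2}$. The Cramér–Rao inequality at $\vartheta=0$ gives

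$$\mathbf 1'\mathcal I_n(0)\mathbf 1\ge t^2n^2e^{-t^2\sigma_n^2}\ge t^2n^{2-Ct^2}.$$

The exponent exceeds one for large $\Delta$.

(ii) Fix an integer $s\ge-\alpha/2$, so that $f(\lambda)\ge c|1-e^{\mathrm i\lambda}|^{2s}$. Adding observations cannot decrease the information, so we may assume that $3s$ divides $n$.

Divide the indices into blocks of length $3s$, and each block into three runs of length $s$. Fix a block and let $v^0$ be the restriction of $v$ to it. For $r=1,2,3$, let $v^r$ be the vector supported on run $r$ with

$$\sum_ll^dv^r_l=\sum_ll^dv^0_l,\qquad d=0,\dots,s-1.$$

These conditions are invariant under translation of the block, so $|v^r|\le C|v^0|$.

Let $D_r(y)$ be the smallest distance from a coordinate $y_l$ in run $r$ to an end point of the partition. Put $D=D_1+D_2+D_3$. For $\epsilon>0$, define a vector field $X$ on $\mathbb R^n$ blockwise by

$$X(y)=\sum_{r=1}^3\frac{D_r(y)}{D(y)+\epsilon}\,v^r.$$

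It is bounded and Lipschitz, and its $l$-th component vanishes when $y_l$ is an end point.

Write $\delta(X)=X(Y)'S-\operatorname{div}X(Y)$. Integration by parts on each cell of the record gives $E\{\delta(X)\mid\mathbf W\}=0$. Also $v'S=\delta(v)$. The Gaussian identity $E\delta(X)^2=EX'\Sigma^{-1}X+E\operatorname{tr}\{(\nabla X)^2\}$ holds for bounded Lipschitz fields (Nualart, 2006, Proposition 1.3.1). Applied to $v-X$, it yields

$$v'\mathcal I_n(\theta)v\le E(v-X)'\Sigma^{-1}(v-X)+E\operatorname{tr}\{(\nabla X)^2\}.\tag{A.5}$$

The matrix $\nabla X$ is block diagonal, and a block contributes at most $C|v^0|^2ED^{-2}$ to the last term. The errors in a block have a fixed nondegenerate normal law, and the end points are uniformly separated. Hence $P(D\le x)\le Cx^3$, uniformly in $\theta$. It follows that $ED^{-2}\le C$, so the last term in (A.5) is at most $C|v|^2$.

As $\epsilon\to0$, $v-X$ converges boundedly and almost surely to a vector $w$ with $|w|\le C|v|$, whose moments of order less than $s$ vanish on each block. Polynomial division on each block gives $\hat w=(1-e^{\mathrm i\lambda})^s\hat z$ with $|z|\le C|v|$. By Parseval's identity and the Cauchy–Schwarz inequality,

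$$w'\Sigma^{-1}w=\sup_{x\ne0}\frac{(x'w)^2}{x'\Sigma x}\le C\int|\hat w|^2/f\le C|z|^2\le C|v|^2.$$

This proves the information bound. It implies (A.4) with $\tau=1$, and the lower bound follows with $h=n^{-1/(2k+1)}$. $\diamond$

## References

Beran, J. (1994). *Statistics for Long-Memory Processes.* New York: Chapman & Hall.

Beran, J. and Feng, Y. (2002). Local polynomial fitting with long-memory, short-memory and antipersistent errors. *Ann. Inst. Statist. Math.*, 54, 291–311.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.*, 13, 425–441.

Dittmann, I. and Granger, C.W.J. (2002). Properties of nonlinear transformations of fractionally integrated processes. *J. Econometrics*, 110, 113–133.

Fan, J., Heckman, N.E. and Wand, M.P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.*, 90, 141–150.

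Feng, Y. and Beran, J. (2007). Optimal convergence rates in nonparametric regression with fractional time series errors. Preprint, Heriot-Watt University and University of Konstanz.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.*, 36, 339–351.

Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. *Ann. Statist.*, 27, 2054–2080.

Hassler, U. (2009). Effect of temporal aggregation on persistence and integration. Preprint, Goethe University Frankfurt.

Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.*, 21, 5–16.

Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.*, 25, 1636–1669.

La Spada, G. and Lillo, F. (2011). The effect of round-off error on long memory processes. arXiv:1107.4476.

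Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Berlin: Springer.

Sang, H. and Sang, Y. (2017). Memory properties of transformations of linear processes. *Stat. Inference Stoch. Process.*, 20, 79–103.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.*, 42, 2557–2585.

Stone, C.J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8, 1348–1360.

Wu, W.B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA*, 102, 14150–14154.
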